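\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\val}{val}

\title{Parametric Semidefinite Programming:\\ Arbitrarily Small H\"older Exponents in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a strictly feasible primal-dual pair of semidefinite programs whose data are polynomials in time. A single-valued piece of the trajectory of solutions approaches its endpoint at a H\"older rate. If the solution is also unique at the endpoint, Sturm's error bound gives an exponent that depends only on the dimension $d$ of the feasible set. We show that no such bound exists at an isolated loss of uniqueness. Arbitrarily small exponents occur on time-invariant compact spectrahedra in $\R^4$, with an objective that is affine in time. In this setting, four is the least possible dimension. For general polynomial data, the least dimension is three. For large matrix order $n$ and $4\le d\le n^{1-\varepsilon}$, the worst exponent is $n^{-\Theta(d)}$.
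\end{abstract}

\section{Introduction}

A \textit{parametric semidefinite program} (SDP) is a family of problems
\[
\tag{P$_t$}
\begin{aligned}
\min_{X\in\mathbb{S}^n}\ &\langle C(t),X\rangle\\
s.t.\ \ &\mathcal{A}(t)[X]=b(t)\\
&X\succeq0
\end{aligned}
\]
indexed by a time $t$ in an open interval $T$. We call $n$ the \textit{order} of the problem. If there are $m$ independent equations and a positive definite feasible point, the feasible set is a spectrahedron of \textit{dimension} $d=\binom{n+1}{2}-m$. Thus $d$ counts the decision variables. It can be small while $n$ is large, as in eigenvalue optimization.

Bellon, Kungurtsev, Mare\v{c}ek and Henrion \cite{BKMH} describe the trajectory of solutions of (P$_t$). For polynomial data, under regularity and genericity assumptions, they show that it is a differentiable curve outside finitely many times. Each exception is either a \textit{non-differentiable point}, where the solution stays unique, or a \textit{discontinuous isolated multiple point}, where uniqueness is lost for one instant.

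The natural quantitative improvement of this description is an estimate
\[
\|X(t)-X(t^*+)\|=O\big((t-t^*)^{\alpha}\big)\qquad(t\downarrow t^*)
\]
at each exceptional time $t^*$. This paper determines how far such an improvement can go.

\section*{Background and Contribution}

At a non-differentiable point one can take $\alpha=2^{-d}$, whatever the order. For linear programming (LP) and second-order cone programming (SOCP), an exponent depending only on $d$ works at both types of points, whatever the number and size of the constraints (Proposition \ref{prop:general}). This suggests that the dimension should always control the exponent. We show that it does not, and we find the dimension at which control is lost.

We speak of the \textit{linear case} when the feasible set is time-invariant and the objective is affine in $t$. Both statements below assume polynomial data, independent constraints, primal and dual strict feasibility, and a unique solution for $t$ slightly larger than $t^*$.

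\begin{theorem}[Informal statement of Theorem \ref{thm:main}]
In the linear case, the exponent is at least $1/64$ if $d\le3$, and it can be arbitrarily small if $d=4$. For general polynomial data, it is at least $1/8$ if $d\le2$, and it can be arbitrarily small if $d=3$. The small exponents occur at discontinuous isolated multiple points.
\end{theorem}

\begin{theorem}[Informal statement of Theorem \ref{thm:rate}]
Fix $\varepsilon>0$. For large $n$ and $4\le d\le n^{1-\varepsilon}$, the worst exponent for order at most $n$ and dimension at most $d$ is $n^{-\Theta(d)}$. This holds both in the linear case and for general polynomial data.
\end{theorem}

The construction takes many successive square roots of the time with a single variable. Near $x=\sqrt t$, we use the small deviation $x-\sqrt t$ as the variable of a second problem, whose time is $\sqrt t$. This halves the exponent and triples the order. It adds no variable, so it can be repeated indefinitely.

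\section*{Previous Work}

$\bullet$ Mohammad-Nezhad and Terlaky \cite{MT} and Hauenstein et al.\ \cite{HMTT} study the linear case through optimal partitions. They prove finiteness of the set of transition points and exhibit an isolated loss of uniqueness. Our setting and the names of the types of points come from \cite{BKMH}, which also asks for behaviors that distinguish parametric SDP from parametric LP.

\medskip
$\bullet$ Sturm \cite{Sturm} proved the H\"older error bound for linear matrix inequalities (LMIs) and showed its sharpness with nested square roots; see also \cite[Section 4.5]{DW}. His example is the closest ancestor of ours. It uses new variables for new square roots, and his theorem shows that this is unavoidable when the error is the distance to the whole solution set. We measure the distance to the limit of the trajectory.

\medskip
$\bullet$ Basu and Mohammad-Nezhad \cite{BM1,BM2} bound the convergence exponent and the Puiseux denominators of the central path by algebraic degrees. Weighted central paths are treated in \cite{MST}, and the algebraic degree of SDP is computed in \cite{NRS}. Our bound $\alpha\ge n^{-d}$ is a routine use of this degree method. We know of no earlier family whose exponents tend to zero in a fixed dimension.

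\medskip
$\bullet$ We borrow three classical tools: the symmetric linearization of matrix polynomials, due to Lancaster (see \cite{HMMT}); the conjugation argument behind Rellich's theorem \cite[Chapter II]{Kato}; and bases adapted to a non-archimedean norm \cite{GI}. Spectrahedra over Puiseux series are studied in \cite{AGS}.

\section{Preliminaries}

We first fix the setting and define the exponent. We then collect the bounds that follow from known methods. Throughout, $t^*=0$ and $d\ge1$. In asymptotic estimates for small time, the constants in $O(\cdot)$ and $\asymp$ may depend on the instance.

\subsection{Assumptions and the exponent}

We use coordinates on the feasible set and write the problem as
\[
\tag{L$_t$}
\min_{z\in\R^d}\ c(t)^Tz\quad s.t.\quad L(z,t):=L_0(t)+z_1L_1(t)+\dots+z_dL_d(t)\succeq0 .
\]
Its optimal set is denoted by $\mathcal P^*(t)$.

\begin{assumption}\label{ass}
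The data $c$ and $L_0,\dots,L_d\in\mathbb S^n$ are polynomials in $t$. For every $t$ near $0$, the matrices $L_1(t),\dots,L_d(t)$ are linearly independent, $L(z,t)\succ0$ for some $z$, and $\mathcal P^*(t)$ is non-empty and bounded. For small $t>0$, $\mathcal P^*(t)$ is a single point $z(t)$.
\end{assumption}

Near $t=0$, one passes between (P$_t$) and (L$_t$) by Cramer's rule and clearing denominators. This preserves the order, polynomial dependence on $t$, and the linear case. The second sentence of Assumption \ref{ass} then corresponds to the assumptions of \cite{BKMH}: independent constraints, and primal and dual strict feasibility.

Under these assumptions, $\mathcal P^*$ is locally bounded and outer semi-continuous \cite[Section 2]{BKMH}. Hence it is continuous wherever it is single-valued. In particular, $0$ is a discontinuous isolated multiple point if $\mathcal P^*(t)$ is a singleton for small $t\ne0$ and $\mathcal P^*(0)$ is not.

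The curve $z(t)$ is bounded and semialgebraic. It therefore has a limit $z(0+)$ and a Puiseux expansion.

\begin{definition}[Exponent]
The \textit{exponent} of (L$_t$) is the largest $\alpha\in(0,1]$ such that $\|z(t)-z(0+)\|=O(t^\alpha)$ as $t\downarrow0$.
\end{definition}

Because of the cap at $1$, the exponent is the same for (P$_t$) and (L$_t$).

Let $\K=\R((t))$, and let $\F$ be the real closed field of real Puiseux series. The least exponent appearing in $a\in\F$ is denoted by $\val a$. We call $a$ \textit{bounded} if $\val a\ge0$, and then call its constant term its \textit{residue}. Germs of semialgebraic functions at $0+$ are elements of $\F$. A first-order statement about such germs holds in $\F$ exactly when it holds for all small $t>0$ \cite[Chapters 2 and 3]{BPR}.

\subsection{General bounds}

\begin{theorem}[Sturm {\cite[Theorems 3.3 and 3.6]{Sturm}}]\label{thm:sturm}
Let $\mathcal V\subset\mathbb S^n$ be an affine space that meets $\mathbb S^n_+$ and whose linear span has dimension at most $k$. On bounded subsets of $\mathbb S^n_+$,
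\[
\operatorname{dist}(X,\mathcal V\cap\mathbb S^n_+)=O\big(\operatorname{dist}(X,\mathcal V)^{2^{-k}}\big).
\]
\end{theorem}

Call (L$_t$) \textit{normalized} if $z(0+)=0$ and $c(0)\ne0$. This can be arranged by translating $z$ and dividing $c$ by a power of $t$. The exponent does not change.

\begin{lemma}\label{lem:slater}
After normalization, $0$ minimizes $c(0)^Tz$ subject to $L(z,0)\succeq0$, and $c(t)^Tz(t)=O(t)$. Moreover, $L(\cdot,t)\succ0$ on a ball of radius $\asymp t$ whose center is $O(t)$.
\end{lemma}

\begin{proof}
Choose a ball $\mathcal B$ and $\delta>0$ such that $L(\cdot,t)\succeq\delta I$ on $\mathcal B$ for all small $t\ge0$. Let $z$ lie in a fixed bounded set and be feasible at one of the times $0$ and $t$. For a large constant $K$, the ball $(1-Kt)z+Kt\mathcal B$ is then strictly feasible at the other time.

Taking $z=0$ gives the required ball and $c(t)^Tz(t)\le O(t)$. Taking any $z$ feasible at time $0$ and letting $t\downarrow0$ gives $c(0)^Tz\ge0$. Taking $z=z(t)$ then gives $c(0)^Tz(t)\ge-O(t)$.
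\end{proof}

\begin{proposition}\label{prop:general}
Under Assumption \ref{ass}, the exponent $\alpha$ satisfies:
\begin{enumerate}
\item[(a)] $\alpha\ge n^{-d}$;
\item[(b)] $\alpha\ge2^{-d}$ if $\mathcal P^*(0)$ is a singleton;
\item[(c)] $\alpha=1$ for an LP, and $\alpha\ge(4d)^{-d}$ for an SOCP.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p=\det L$. For small $t>0$, let $z_k(t)$ minimize $c(t)^Tz-t^k\log p(z,t)$ over the strictly feasible points. This is a point of the central path, so its objective value is within $nt^k$ of the optimum. It solves $p\,c-t^k\nabla_zp=0$, a system of $d$ equations of degree at most $n$ over $\K$. The Jacobian at $z_k$ is $t^kp\,\nabla_z^2(-\log p)$, which is positive definite.

Let $e$ be the least common denominator of the exponents in $z_k$. Multiplying $t^{1/e}$ by the $e$-th roots of unity gives $e$ distinct non-singular solutions of the system. By B\'ezout's theorem, $e\le n^d$.

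Now fix $j$. The least optimality gap of a feasible point at distance at least $t^j$ from $z(t)$ is a positive semialgebraic function of $t$, or is infinite. So for large $k$ it exceeds $nt^k$ near $0$, and $z-z_k=O(t^j)$. Hence every truncation of the series $z$ has denominator at most $n^d$.

(b) Here $c(0)\ne0$, so normalization is only a translation. By Lemma \ref{lem:slater}, $L(z(t),t)$ is within $O(t)$ of $\mathcal V=\{L(z,0):c(0)^Tz=0\}$. The span of $\mathcal V$ has dimension at most $d$, and $\mathcal V\cap\mathbb S^n_+=\{L(0,0)\}$. Apply Theorem \ref{thm:sturm}.

(c) For an LP, $z(t)$ is a rational function by Cramer's rule. For an SOCP, write the constraints as $\|U_i(z,t)\|\le\ell_i(z,t)$. If finitely many convex sets in $\R^d$ meet in exactly one point, then at most $2d$ of them already do \cite{Katchalski}. Apply this to the constraints together with the optimal half-space. It follows that at most $2d$ constraints make $z(t)$ the unique solution. By semialgebraicity, the same ones work for all small $t>0$. Repeat the proof of (a) for these constraints, with $p=\prod_i(\ell_i^2-\|U_i\|^2)$, which has degree at most $4d$.
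\end{proof}

\section{A classification of dimensions}

We now state the main results and prove their positive parts. The examples that they require are built in Section \ref{sec:examples}.

\begin{theorem}[Main result]\label{thm:main}
Consider problems satisfying Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] If $d\le2$, the exponent is at least $1/8$. For every $M\ge1$, there is a problem with $d=3$, order $O(3^M)$ and exponent at most $2^{-M}$.
\item[(b)] In the linear case with $d\le3$, the exponent is at least $1/64$. For every $M\ge1$, there is a problem in the linear case with a compact feasible set, $d=4$, order $O(12^M)$ and exponent at most $2^{-M}$.
\end{enumerate}
In both families, $0$ is a discontinuous isolated multiple point.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\alpha(d,n)$ be the infimum of the exponent over problems satisfying Assumption \ref{ass} with dimension at most $d$ and order at most $n$. There is an absolute constant $C$ such that, for $d\ge4$ and $n\ge Cd$,
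\[
n^{-d}\le\alpha(d,n)\le(Cd/n)^{d/24}.
\]
The same bounds hold if the infimum is restricted to the linear case.
\end{theorem}

Both positive statements in Theorem \ref{thm:main} come from a fact about planar spectrahedra.

\begin{lemma}\label{lem:planar}
Let $L(x,\lambda)=L_0+xL_1+\lambda L_2$ have symmetric coefficients over $\K$, and let $\mathcal S=\{z\in\F^2:L(z)\succeq0\}$. Suppose that:
\begin{enumerate}
\item[(i)] $\lambda$ has a unique minimizer $z^*=(x^*,\lambda^*)$ on $\mathcal S$, with $\val x^*>0$ and $\val\lambda^*\ge1$;
\item[(ii)] $L\succ0$ at two points $z_i=(x_0,\lambda_i)$, $i=1,2$, whose coordinates have valuation at least $1$, and $\val(\lambda_1-\lambda_2)=1$.
\end{enumerate}
Then $\val x^*\ge1/8$.
\end{lemma}

\begin{proof}
Put $\alpha=\val x^*$; we may assume $\alpha<1$. Let $\Gamma=\frac12\mathbb Z$ and $\K'=\R((t^{1/2}))$.

\medskip\noindent\textit{Step 1: choice of scale.}
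By (i), the sublevel sets of $\lambda$ on $\mathcal S$ are closed and have no recession direction. Hence
\[
\mu=\min\{\lambda-\lambda^*:(x,\lambda)\in\mathcal S,\ |x-x^*|\ge|x^*|/2\}
\]
exists and is positive. By convexity it is attained at a point $z'$ with $|x-x^*|=|x^*|/2$. Since $z_1$ competes in this minimum, $\beta:=\val\mu\ge1$.

The two determinants $\det(z'-z^*,z_i-z^*)$ differ by an element of valuation $\alpha+1$. So one of them has valuation at most $\alpha+1$. For this $i$, consider the triangle in $\mathcal S$ with vertices $z^*$, $z'$ and $z^*+t^{\beta-1}(z_i-z^*)$. In the coordinates
\[
x=t^\alpha\xi,\qquad\lambda=\lambda^*+t^\beta\zeta,
\]
its vertices are bounded and their residues are not collinear. Also, $L\succ0$ at the third vertex. Thus $L\succ0$ for $(\xi,\zeta)$ in a non-empty open set $\Omega\subset\R^2$, namely the interior of the residue triangle.

\medskip\noindent\textit{Step 2: the exponents of $\lambda^*$ below $\beta$ lie in $\Gamma$.}
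Let $p=\det L$. For a complex Puiseux series $u$, let $P_u\in\mathbb C[\xi,\zeta]$ be the coefficient of the lowest power of $t$ in $p(t^\alpha\xi,u+t^\beta\zeta)$. Let $J$ be the projection of $\Omega$ to the $\xi$-axis.

For each $\xi\in J$, the lower endpoint of the vertical section of $\mathcal S$ has bounded $\zeta$. Its residue is a root of $P_{\lambda^*}(\xi,\cdot)$. Since $J$ is infinite and $P_{\lambda^*}\ne0$, this polynomial has positive degree in $\zeta$.

The automorphism $\sigma:t^\gamma\mapsto e^{2\pi i\gamma}t^\gamma$ of the complex Puiseux series fixes $\K$. Therefore $P_{\sigma\lambda^*}$ equals $P_{\lambda^*}$ up to a constant factor and a scaling of the variables. Choose $\xi\in J$ such that $P_{\sigma\lambda^*}(\xi,\cdot)$ is not constant. By the Newton polygon, $p(t^\alpha\xi,\cdot)$ has a root $\sigma\lambda^*+t^\beta\zeta$ with $\val\zeta\ge0$. All its roots lie in $\F$, because the line $x=t^\alpha\xi$ contains a point where $L\succ0$. So the terms of $\sigma\lambda^*$ below $\beta$ are real, which proves the claim.

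\medskip\noindent\textit{Step 3: a real limit.}
Let $\lambda^\circ\in\K'$ be the sum of the terms of $\lambda^*$ below $\beta$. Redefine $\zeta$ by $\lambda=\lambda^\circ+t^\beta\zeta$. This shifts $\zeta$ by a bounded amount and translates $\Omega$. The pencil becomes
\[
H(\xi,\zeta)=H_0+\xi H_1+\zeta H_2,
\]
where $t^{-\gamma_j}H_j$ has entries in $\K'$ and $(\gamma_0,\gamma_1,\gamma_2)=(0,\alpha,\beta)$. Let $\widehat H$ be its value at a fixed point of $\Omega$. Since $\Omega$ is open, $-K\widehat H\preceq H_j\preceq K\widehat H$ for a real constant $K$.

For a basis $v_1,\dots,v_n$ of $(\K')^n$, put $\nu_i=\val(v_i^T\widehat Hv_i)$. The number
\[
\val\det(v_i^T\widehat Hv_l)_{i,l}-\textstyle\sum_i\nu_i
\]
is non-negative by Hadamard's inequality, and it lies in a fixed discrete subgroup of $\mathbb Q$. Choose a basis that minimizes it. In the rescaled basis $t^{-\nu_i/2}v_i$, each $H_j$ has bounded entries. Its residue $\bar H_j$ satisfies
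\begin{equation}\label{eq:grading}
(\bar H_j)_{il}\ne0\quad\Longrightarrow\quad(\nu_i+\nu_l)/2\equiv\gamma_j\pmod\Gamma .
\end{equation}

We claim that the residue pencil $\bar H$ is positive definite on $\Omega$. It is positive semidefinite on this open set, so otherwise the $\bar H_j$ have a common non-zero kernel vector $k\in\R^n$. Group the indices by the class of $\nu_i/2$ modulo $\Gamma$. By \eqref{eq:grading}, each row of each $\bar H_j$ is supported on one group. So we may take $k$ supported on one group. Pick $i$ with $k_i\ne0$ and replace $v_i$ by $\sum_lk_lt^{(\nu_i-\nu_l)/2}v_l\in(\K')^n$. This increases $\nu_i$ and preserves the valuation of the determinant, contradicting the choice of basis.

Let $\bar{\mathcal S}=\{\bar H\succeq0\}\subset\R^2$. It contains the residue $(a,b)$ of $z^*$, and $a\ne0$. The points where $\bar H\succ0$ are dense in $\bar{\mathcal S}$, and they satisfy $H\succ0$. By the definitions of $z^*$ and $\mu$, every $(\xi,\zeta)\in\bar{\mathcal S}$ therefore satisfies
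\begin{equation}\label{eq:limit}
\zeta\ge b,\qquad\text{and}\qquad|\xi-a|\le|a|/2\ \text{ if }\zeta=b .
\end{equation}

\medskip\noindent\textit{Step 4: a scaling symmetry.}
For each $i$, choose $s(i)\in\{0,1,2\}$ with $(\bar H_{s(i)})_{ii}\ne0$. Put $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$. Let $\mathcal R$ be the set of non-zero vectors $e_{s(i)}+e_{s(l)}-2e_j$ with $(\bar H_j)_{il}\ne0$. By \eqref{eq:grading}, $r\cdot(\alpha,\beta)\in\Gamma$ for all $r\in\mathcal R$. Up to sign, the possible elements of $\mathcal R$ are
\[
(1,0),\ (2,0),\ (0,1),\ (0,2),\ (1,-1),\ (2,-2),\ (1,1),\ (2,-1),\ (1,-2).
\]
Any two of them have determinant of absolute value at most $4$. Hence, if $(1,0)$ is in the real span of $\mathcal R$, then $\Delta\alpha\in\Gamma$ for some $\Delta\in\{1,2,3,4\}$. This gives $\alpha\ge1/8$.

Otherwise, some vector $g=(1,\eta)$ is orthogonal to $\mathcal R$. For $\rho>0$, the matrix $D=\operatorname{diag}(\rho^{\,g\cdot e_{s(i)}/2})$ then satisfies $D\bar H(\xi,\zeta)D=\bar H(\rho\xi,\rho^\eta\zeta)$. So $(\rho a,\rho^\eta b)\in\bar{\mathcal S}$ for all $\rho>0$. The first part of \eqref{eq:limit} forces $\eta b=0$. The second part then fails for $\rho=2$.
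\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The examples are given by Proposition \ref{prop:three} and by Proposition \ref{prop:four} with $q=1$. It remains to prove the two positive statements.

(a) Normalize the problem. If $d=1$, Lemma \ref{lem:slater} gives $z(t)=O(t)$. If $d=2$, use as coordinates $\lambda=c(t)^Tz$ and a constant linear form $x$ independent of $c(0)$. Lemma \ref{lem:slater} gives the hypotheses of Lemma \ref{lem:planar}, so $z(t)=O(t^{1/8})$.

(b) By (a), we may take $d=3$. Write the objective as $\lambda+t\theta$, with fixed linear forms $\lambda$ and $\theta$, and translate so that $z(0+)=0$. We may assume that $z(t)\ne0$ for small $t>0$. Then $\lambda$ and $\theta$ are independent, since otherwise $z(t)$ would be constant. Complete them to coordinates $(x,\lambda,\theta)$.

The origin is optimal at time $0$, so $\lambda\ge0$ on the feasible set. It is feasible but not optimal at time $t$, so
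\[
0\le\lambda(t)<-t\,\theta(t).
\]
In particular, $\theta(t)<0$. Each $z\in\mathcal P^*(0)$ satisfies $t\theta(z)\ge\lambda(t)+t\theta(t)\ge t\theta(t)$, and hence $\theta(z)\ge0$. Theorem \ref{thm:sturm}, applied to the plane $\lambda=0$, now gives
\[
|\theta(t)|=O\big(\operatorname{dist}(z(t),\mathcal P^*(0))\big)=O(t^{1/8}).
\]

Consider the planar sections $\theta=-\tau$, with $\tau$ as a new time. By continuity, each small $\tau>0$ equals $-\theta(t)$ for some small $t$. The point $z(t)$ is the unique minimizer of $\lambda$ on that section, and $\lambda(t)=O(\tau)$. Some section with $\theta<0$ contains a strictly feasible disc. Shrinking this disc towards the origin gives hypothesis (ii) of Lemma \ref{lem:planar}. Thus $x(t)=O(\tau^{1/8})=O(t^{1/64})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The first inequality is Proposition \ref{prop:general}(a). For the second, apply Proposition \ref{prop:four} with $q=\lfloor(d-1)/3\rfloor\ge d/6$ and the largest $M$ such that $C_0\,q\,12^M\le n$. With $C=12C_0$, we have $M\ge1$ and $2^{4M}\ge12^M\ge n/(Cd)$. Hence $2^{-qM}\le(Cd/n)^{d/24}$.
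\end{proof}

\section{Examples}\label{sec:examples}

We repeatedly use the following fact. Suppose that, on the boundary of a rectangle, a convex function exceeds its value at the center by at least $\delta>0$. Then it also does so everywhere outside the rectangle.

\subsection{Halving the exponent without a new variable}

For a symmetric matrix $B$ depending on some variables, write $F_B=\lambda_{\max}(B)$.

\begin{definition}[Trap]
Let $h\ge0$ be an even integer and $\alpha\in(0,1]$. An \textit{$(h,\alpha)$-trap} is a symmetric matrix
\[
B(x,w;t)=B_0(t)+xB_1(t)+t^hwE,
\]
where $E$ is constant and $B_0,B_1$ are polynomials of degree at most $h+1$, with the following property. There are $\kappa>0$ and a \textit{center} $z^*(t)=(x^*(t),t^\alpha)$ with $x^*(t)\to0$ such that, for small $t>0$,
\begin{equation}\label{eq:trap}
F_B(z;t)\ge F_B(z^*(t);t)+\kappa\,t^{h+\alpha}\qquad\text{whenever }\|z-z^*(t)\|_\infty\ge t^\alpha/2 .
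\end{equation}
\end{definition}

The diagonal matrix with the four entries $\pm x\pm(w-t)$ is a $(0,1)$-trap, since its largest eigenvalue is $|x|+|w-t|$.

\begin{lemma}\label{lem:halving}
If there is an $(h,\alpha)$-trap of order $r$, then there is a $(2h+10,\alpha/2)$-trap of order $3r$.
\end{lemma}

\begin{proof}
Let $y=\sqrt t$, and write the given trap as $B(\xi,w;y)$, with center $(\xi^*(y),y^\alpha)$. Split its coefficients as $B_i(y)=B_i^0(t)+yB_i^1(t)$, where each $B_i^j$ has degree at most $h/2$. Put
\[
k=h/2+3,\qquad\varepsilon=t^k,\qquad x=y+\varepsilon\xi .
\]
All estimates below are uniform for $|\xi|,|w|\le1$.

\medskip\noindent\textit{Step 1: rational substitutes for $y$.}
Define
\begin{align*}
a&=\frac1{1-x},&Y&=\frac{(1-t)(a+b)-1-t}2,\\
b&=\frac t{x-t},&U&=\frac{(1-t)^2(a-b-1)-2(1+t)(x-Y)}4 .
\end{align*}
At $x=y$ we have $a=1/(1-y)$, $b=y/(1-y)$ and $\partial_xa=-\partial_xb=(1-y)^{-2}$. Consequently $Y=y$, $\partial_xY=0$, $U=0$ and $\partial_xU=y$ at that point. The second derivatives are $O(1/y)$ for $|x-y|\le\varepsilon$. Hence, with errors $O(\varepsilon^2/y)$,
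\[
a+b\approx\frac{1+y}{1-y},\qquad Y\approx y,\qquad x-Y\approx\varepsilon\xi,\qquad U\approx y\varepsilon\xi .
\]
It follows that the matrix
\[
R=(a+b)I+t\varepsilon\big(B_0^0+YB_0^1+t^{h/2}wE\big)+t\big((x-Y)B_1^0+UB_1^1\big)
\]
satisfies
\begin{equation}\label{eq:R}
R=\frac{1+y}{1-y}\,I+t\varepsilon\,B(\xi,w;y)+O(\varepsilon^2/y).
\end{equation}

\medskip\noindent\textit{Step 2: back to a pencil.}
Both $Y$ and $U$ are combinations of $1,x,a,b$ with coefficients in $\R[t]$. Therefore
\[
R=G+aG_2+bG_3,\qquad G=G_0+xG_1+t^{k+1+h/2}wE .
\]
Here the $G_i$ are symmetric matrix polynomials in $t$ of degree at most $k+h/2+2$, and both $G_2$ and $G_3$ equal $I+O(t)$. Set
\[
A(x,w;t)=\begin{pmatrix}
\varepsilon^2G&\varepsilon G_2&\varepsilon tG_3\\
\varepsilon G_2&-(1-x)G_2&0\\
\varepsilon tG_3&0&-t(x-t)G_3
\end{pmatrix}.
\]
This matrix is affine in $(x,w)$. With $h'=3k+1+h/2=2h+10$, its $w$-coefficient is $t^{h'}$ times a constant matrix. Its degree in $t$ is at most $h'+1$.

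Let $\lambda$ range over a bounded interval. For small $t$, the last two diagonal blocks of $\varepsilon^2\lambda I-A$ are positive definite, because $t(x-t)\asymp ty$ and $\varepsilon^2=o(ty)$. The Schur complement of these blocks, divided by $\varepsilon^2$, is
\begin{align*}
&\lambda I-G-G_2\big((1-x)G_2+\varepsilon^2\lambda I\big)^{-1}G_2
-t^2G_3\big(t(x-t)G_3+\varepsilon^2\lambda I\big)^{-1}G_3\\
&\qquad=\lambda I-R+O(\varepsilon^2/t).
\end{align*}
Since $R$ is bounded, $F_A=\varepsilon^2\big(\lambda_{\max}(R)+O(\varepsilon^2/t)\big)$. Combining this with \eqref{eq:R} and $\varepsilon/t^2=y^{h+2}$ gives
\begin{equation}\label{eq:FA}
F_A(y+\varepsilon\xi,w;t)=\varepsilon^2\,\frac{1+y}{1-y}+t\varepsilon^3\big(F_B(\xi,w;y)+O(y^{h+2})\big).
\end{equation}

\medskip\noindent\textit{Step 3: the trap property.}
Take the center $(y+\varepsilon\xi^*(y),\,y^\alpha)$, and note that $y^\alpha=t^{\alpha/2}$. Consider the rectangle around it with half-widths $\varepsilon y^\alpha/2$ and $y^\alpha/2$. We have $y^{h+2}=o(y^{h+\alpha})$. So by \eqref{eq:trap} and \eqref{eq:FA}, on the boundary of the rectangle $F_A$ exceeds its central value by at least
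\[
\tfrac\kappa2\,t\varepsilon^3y^{h+\alpha}=\tfrac\kappa2\,t^{h'+\alpha/2}.
\]
By convexity the same holds outside the rectangle. Since $\varepsilon\le1$, this proves \eqref{eq:trap} for $A$.
\end{proof}

For the rest of the section, fix $M\ge1$. Apply Lemma \ref{lem:halving} $M+1$ times to the diagonal trap, and then replace $t$ by $t^2$. We obtain a matrix $B(x,w;t)=B_0(t)+xB_1(t)+t^hwE$ of order $r$, with
\[
r=12\cdot3^M,\qquad h=20(2^{M+1}-1),\qquad\alpha=2^{-M}.
\]
It is even in $t$ and has degree at most $h+2$. It satisfies \eqref{eq:trap} for all small $t\ne0$, with $|t|$ in place of $t$.

\subsection{Polynomial data in dimension three}

\begin{proposition}\label{prop:three}
The problem
\[
\min_{\lambda,x,w}\ \lambda\quad s.t.\quad\big(\lambda-t^{h+2}(x^2+w^2)\big)I\succeq B(x,w;t),\quad|x|\le1,\quad|w|\le1
\]
can be written in the form (L$_t$) with $d=3$ and order $3r+4$. It satisfies Assumption \ref{ass}, its exponent is at most $2^{-M}$, and $0$ is a discontinuous isolated multiple point.
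\end{proposition}

\begin{proof}
Since $h$ is even, a Schur complement turns the matrix constraint into an LMI of order $3r$ with polynomial data. Independence and strict feasibility are immediate, and the optimal set is non-empty and compact.

The problem amounts to minimizing $F_B+t^{h+2}(x^2+w^2)$ over a square. For $t\ne0$ this function is strictly convex, so the solution is unique. The second term is $o(|t|^{h+\alpha})$, so \eqref{eq:trap} gives $w(t)\asymp|t|^\alpha$. At $t=0$ the function does not depend on $w$, so the solution is not unique.
\end{proof}

\subsection{Turning time into a variable}

To make the feasible set time-invariant, we replace $t$ by a variable $\theta$ that enters the pencil affinely. Let $Q=[-\frac14,\frac14]^3$.

\begin{lemma}\label{lem:time}
There are a symmetric matrix $\Phi(\theta,x,w)$ of order $(2h+5)r$, affine in $(\theta,x,w)$, and a non-zero diagonal $0/1$ matrix $N$ with the following properties. For large $\lambda$ we have $\lambda N\succ\Phi$ on $Q$. The function
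\[
f(\theta,x,w)=\min\{\lambda:\lambda N\succeq\Phi(\theta,x,w)\}
\]
is convex and bounded on $Q$, and $f(0,0,w)=0$. Let $\underline f(\theta)$ be its minimum over $|x|,|w|\le\frac14$. For some $\kappa'>0$ and all small $\theta\ne0$,
\begin{enumerate}
\item[(a)] $\underline f(\theta)=\theta^2+O(\theta^4)$;
\item[(b)] $f(\theta,x,w)\ge\underline f(\theta)+\kappa'|\theta|^{2h+3}$ whenever $\big|w-|\theta|^\alpha\big|\ge|\theta|^\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=2h+4$, and write $\theta^{h+2}B_0(\theta)=\sum_{j=1}^k\theta^jP_j$ and $B_1(\theta)=\sum_{j=0}^k\theta^jP_j'$. We define $N$ and $\Phi$ as quadratic forms in $v=(v_0,\dots,v_k)\in(\R^r)^{k+1}$:
\begin{align*}
N[v]&=\sum_{i<k}\|v_i\|^2,\\
W[v]&=\sum_{j=1}^k\Big(\theta\sum_{i=0}^{j-1}v_i^TP_jv_{j-1-i}-\sum_{i=1}^{j-1}v_i^TP_jv_{j-i}\Big),\\
\Phi[v]&=\sum_{i<k}\big(2\theta\,v_i^Tv_{i+1}-\|v_{i+1}\|^2\big)
+\gamma\Big(W[v]+x\sum_{j=0}^kv_0^TP_j'v_j+w\,v_{h+1}^TEv_{h+1}\Big).
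\end{align*}
The constant $\gamma>0$ is chosen below.

Write $v_i=\theta^iv_0+e_i$, so that $e_0=0$. On $Q$, the first sum in $\Phi$ equals
\[
\theta^2N[v]-\sum_{i<k}\|e_{i+1}-\theta e_i\|^2\ \le\ \theta^2N[v]-\tfrac12\|e\|^2 .
\]
In the $j$-th term of $W$, the parts linear in $e$ cancel: each of the two sums contributes $2\sum_{i=1}^{j-1}\theta^{j-i}v_0^TP_je_i$. Hence
\[
W[v]=\theta^{h+2}v_0^TB_0(\theta)v_0+W[e].
\]
Put $S=\theta^{h+2}B_0(\theta)+xB_1(\theta)+\theta^{2h+2}wE$. Uniformly on $Q$, the expression multiplying $\gamma$ is
\[
v_0^TSv_0+O(\|e\|^2)+O\big((|x|+|w||\theta|^{h+1})\,\|v_0\|\,\|e\|\big).
\]
For a sufficiently small $\gamma$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:upper}
\Phi[v]-\theta^2N[v]\le\gamma\,v_0^TSv_0-\tfrac14\|e\|^2+O(x^2+w^2\theta^{2h+2})\,\|v_0\|^2 .
\end{equation}
When $e=0$, the left side equals $\gamma\,v_0^TSv_0$. These two facts show that $\lambda N\succ\Phi$ for large $\lambda$, that $f$ is bounded, and that $f(0,0,w)=0$. The epigraph of $f$ is a spectrahedron, so $f$ is convex.

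Let $\omega=\sum_{i<k}\theta^{2i}$ and $\ell=\gamma\lambda_{\max}(S)/\omega$. Taking $e=0$ gives $f\ge\theta^2+\ell$. Also $N[v]=\omega\|v_0\|^2+O(\|v_0\|\|e\|+\|e\|^2)$. So for small $|\ell|$,
\[
\ell N[v]\ge\ell\omega\|v_0\|^2-\tfrac14\|e\|^2-O(\ell^2)\|v_0\|^2 .
\]
Together with \eqref{eq:upper} and $\|v_0\|^2\le N[v]$, this yields
\[
f\le\theta^2+\ell+O(\ell^2+x^2+w^2\theta^{2h+2}).
\]

Now take $x=\theta^{h+2}\xi$ with $|\xi|\le1$, and $|w|\le2|\theta|^\alpha$. Then $S=\theta^{h+2}B(\xi,w;\theta)$, and the two bounds on $f$ give
\[
f(\theta,x,w)=\theta^2+\frac{\gamma\theta^{h+2}}\omega\Big(F_B(\xi,w;\theta)+O\big(|\theta|^{h+2}+|\theta|^{h+2\alpha}\big)\Big).
\]
The error inside the parentheses is $o(|\theta|^{h+\alpha})$.

The square of half-width $|\theta|^\alpha/2$ around the center of $B$ corresponds to a rectangle in the $(x,w)$-plane. On this rectangle, $f=\theta^2+O(\theta^4)$. By \eqref{eq:trap}, on its boundary $f$ exceeds its central value by a constant multiple of $|\theta|^{2h+2+\alpha}$. By convexity, the same is true outside. This proves (a) and (b).
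\end{proof}

\subsection{The linear case in dimension four and higher}

We finally connect $q$ copies of $f$, using the output $w$ of each copy as the time of the next.

\begin{proposition}\label{prop:four}
There is an absolute constant $C_0$ with the following property. For all $q,M\ge1$, there is a problem in the linear case with a compact feasible set, dimension $3q+1$ and order at most $C_0\,q\,12^M$. It satisfies Assumption \ref{ass}, and $0$ is a discontinuous isolated multiple point. One coordinate of its trajectory is $\asymp|t|^{2^{-qM}}$, so its exponent is at most $2^{-qM}$.
\end{proposition}

\begin{proof}
\textit{A weak coupling.}
For $|\theta|\le\frac14$, the map $\psi_\theta(u)=\theta^2/(1-u)$ sends $[-\frac12,\frac12]$ into $[0,\frac18]$, with Lipschitz constant at most $4\theta^2$. Let $g(\theta,\cdot)$ be its $(h+2)$-fold iterate. For $\theta\ne0$ it is convex and strictly increasing. Uniformly in $u$,
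\begin{equation}\label{eq:g}
g(\theta,u)=\theta^2+O(\theta^4),\qquad g(\theta,u)-g(\theta,0)=O(\theta^{2h+4}).
\end{equation}

\medskip\noindent\textit{The problem.}
Choose $\Lambda$ such that $(\Lambda-1)N\succ\Phi$ and $|f|\le\Lambda-1$ on $Q$. The variables are $w_0$ and $(\lambda_j,x_j,w_j)$ for $1\le j\le q$. Put $\lambda_{q+1}=0$ and consider
\[
\begin{aligned}
\min\ \ &\lambda_1-4t\,w_0\\
s.t.\ \ &\lambda_j\ge f(w_{j-1},x_j,w_j)+g\Big(w_{j-1},\ x_j^2+w_j^2+\frac{\lambda_{j+1}}{4\Lambda}\Big),\\
&(w_{j-1},x_j,w_j)\in Q,\quad|\lambda_j|\le\Lambda\qquad(1\le j\le q).
\end{aligned}
\]

The $j$-th nonlinear constraint reads $(\lambda_jN-\Phi)-gN\succeq0$. For $u<1$, a symmetric matrix $L$ and a constant matrix $J$,
\[
L-\psi_\theta(u)JJ^T\succeq0\iff
\begin{pmatrix}L&\theta J\\\theta J^T&I\end{pmatrix}-u\begin{pmatrix}0&0\\0&I\end{pmatrix}\succeq0 .
\]
Apply this $h+2$ times, starting from $J=N$. Two more Schur complements remove $x_j^2+w_j^2$. On the box, the constraint is thus an LMI in the same variables, of order at most $(h+5)(2h+5)r=O(12^M)$.

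The feasible set is compact, and the box constraints make the coefficient matrices independent. The point with all $x_j=w_j=0$ and all $\lambda_j=\Lambda-\frac12$ is strictly feasible.

\medskip\noindent\textit{The trajectory.}
Set $V_{q+1}=0$, and for $|\theta|\le\frac14$ define
\[
V_j(\theta)=\min_{|x|,|w|\le1/4}\Big[f(\theta,x,w)+g\Big(\theta,\ x^2+w^2+\frac{V_{j+1}(w)}{4\Lambda}\Big)\Big].
\]
By monotonicity of $g$, this is the least $\lambda_j$ allowed by constraints $j,\dots,q$ when $w_{j-1}=\theta$. So $V_j$ is convex and semialgebraic, and $|V_j|\le\Lambda$.

For $\theta\ne0$, the bracket is strictly convex in $(x,w)$ and has a unique minimizer. For small $\theta\ne0$, Lemma \ref{lem:time} and \eqref{eq:g} show that at this minimizer
\begin{equation}\label{eq:step}
\tfrac12|\theta|^\alpha<w<\tfrac32|\theta|^\alpha,\qquad\text{and}\qquad V_j(\theta)=2\theta^2+O(\theta^4).
\end{equation}

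Being semialgebraic, $V_1$ is affine on only finitely many maximal intervals. By \eqref{eq:step}, none of them has $0$ in its closure. So $V_1$ is strictly convex near $0$. For small $t$, the function $V_1(w_0)-4tw_0$ therefore has a unique minimizer, and it satisfies $w_0(t)=t+o(t)$.

Let $t\ne0$ be small. Every optimal solution has $w_0=w_0(t)\ne0$ and $\lambda_1=V_1(w_0)$. Suppose that $w_{j-1}$ is small and non-zero and that $\lambda_j=V_j(w_{j-1})$. Then $(x_j,w_j)$ is the unique minimizer above, so $w_j$ is small and non-zero. Strict monotonicity of $g$ forces $\lambda_{j+1}=V_{j+1}(w_j)$. By induction the solution is unique, and \eqref{eq:step} gives
\[
w_q(t)\asymp|t|^{\alpha^q}=|t|^{2^{-qM}}.
\]

At $t=0$, the optimal value is $V_1(0)=0$. Since $f(0,0,w)=g(0,u)=0$, the choice $\lambda_1=w_0=x_1=0$ extends to an optimal solution for every $|w_1|\le\frac14$. Hence $\mathcal P^*(0)$ is not a singleton.
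\end{proof}

\begin{remark}[Genericity]
The finiteness theorem of \cite{BKMH} also assumes a generic non-singular time. Within polynomial data, no condition that holds for a dense set of data at a single time excludes our examples. To see this, write an example in the form (P$_t$). By local boundedness, outer semi-continuity and semialgebraicity, there is a $k$ such that, for small $t\ne0$, changing the data by $O(|t|^k)$ moves the solutions by at most $|t|$. Adding $t^k\Delta$ to the data therefore preserves the slow rate. As the small constant tuple $\Delta$ varies, the data at a fixed time $\hat t\ne0$ fill an open set.
\end{remark}

\section{Discussion}

Table \ref{tab} lists what can be guaranteed independently of the order.

\begin{table}[htb]
\centering
\small
\begin{tabular}{l|l}
\hline
\textbf{Problem class, under Assumption \ref{ass}}&\textbf{Exponent}\\
\hline
LP&$1$\\
SOCP&at least $(4d)^{-d}$\\
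SDP, unique solution at $t=0$&at least $2^{-d}$\\
\hline
SDP, polynomial data, $d\le2$&at least $1/8$\\
SDP, polynomial data, $d=3$&arbitrarily small\\
\hline
SDP, linear case, $d\le3$&at least $1/64$\\
SDP, linear case, $d=4$&arbitrarily small\\
\hline
\end{tabular}
\caption{The exponent of a trajectory in terms of the dimension.}
\label{tab}
\end{table}

The authors of \cite{BKMH} note that all their types of points already occur in parametric LP. The exponent does separate the classes. For LP and SOCP it is bounded below in terms of the number of variables, and for SDP it is not. It also separates the two types of irregular points in their finiteness theorem. In a fixed dimension, very small exponents require a loss of uniqueness.

The mechanism is consistent with Sturm's theorem. In the four-dimensional example, the trajectory is within $O(t)$ of the optimal face at time $0$, as is visible from $w_0(t)=t+o(t)$ and the still smaller sizes of $\lambda_1$ and $x_1$. The slow motion is along that face. So even a Lipschitz estimate on the distance to the optimal set gives no uniform rate of convergence to the limit point.

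\section{Conclusion}

The finiteness theorem for polynomial parametric SDP can be supplemented by a one-sided H\"older estimate with exponent $n^{-d}$. For large $n$ and $4\le d\le n^{1-\varepsilon}$, this is optimal up to a constant factor, depending on $\varepsilon$, in the power of $n$. The dependence on the order is unavoidable from dimension three on for polynomial data, and from dimension four on in the linear case.

We do not claim that the constants $1/8$, $1/64$ and $1/24$ are optimal. The exact worst exponents below the two thresholds remain to be determined.

\end{document}
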